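\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb{E}}\def\P{\mathbb{P}}\def\Q{\mathbb{Q}}\def\R{\mathbb{R}}
\def\Fc{\mathcal{F}}\def\Ec{\mathcal{E}}\def\dd{\mathrm{d}}\def\e{\mathrm{e}}
\DeclareMathOperator{\Log}{Log}

\title{Pollution regulation with limited liability in a transmission network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine how far fines can be capped in the model of Hern\'andez Santib\'a\~nez, Jofr\'e and Possama\"i, where an independent system operator (ISO) dispatches producers with constant risk aversion $\rho$ and observes only total pollution. The caps apply to net profits, and effort costs are smooth and strongly convex. We prove that maximal abatement is enforceable with bounded losses if and only if the network forces no single producer to pollute. The loss bounds that work for every horizon are described exactly by a polytope. The least common bound is $\rho^{-1}\log\chi$, where $\chi$ is a fractional chromatic number. For linear damage and any network, we compute what the caps cost the ISO, up to an error bounded uniformly in the horizon $T$. Finally, we take linear damage and identical unit plants, none indispensable, serving a demand $k$ on a lossless network with integer data. With at most $n$ changes of dispatch, fixed caps then cost $k/\rho$ times the $(n+1)$-fold logarithm of $T^2$, up to a bounded error.
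\end{abstract}

\section{Introduction}

Penalties on emissions are among the main tools for reducing the pollution caused by electricity generation. A penalty deters only if it can be collected, and a generator has finite assets. A regulator therefore needs to know how large a loss it must be able to impose, and what it forgoes when losses are bounded.

\medskip
Hern\'andez Santib\'a\~nez, Jofr\'e and Possama\"i \cite{HJP} study an independent system operator (ISO) who allocates production in a transmission network and pays the producers according to a noisy measure of total pollution. They characterise the optimal contract, both when the production plan can be revised continuously and when it is constant. Fines are unrestricted in their model. In their explicit example the profit of each active producer is Gaussian, so no finite collateral covers it.

\medskip
In this paper we bound the net loss of each producer, assuming smooth and strongly convex effort costs. We first ask whether maximal abatement can still be enforced at all times. This is possible exactly when each producer, taken alone, can be relieved of all polluting production, a condition analogous to the $N-1$ security criterion for power systems. We find all the loss bounds that work for every horizon (Theorem \ref{th:full}). The least common bound is $\rho^{-1}\log\chi$, where $\rho$ is the risk aversion and $\chi$ is a fractional chromatic number of the network. The least sum of the bounds is given by an entropy in the sense of K\"orner.

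\medskip
We then turn to the value of the ISO, for linear damage. Let $\Delta_i$ be what the ISO would lose, in the unrestricted model, by giving producer $i$ no incentives. On any network, liabilities $K_i$ cost the ISO
\[
\sum_{i}\Big(\frac1\rho\log(1+\rho\Delta_i)-K_i\Big)^+ +O(1),
\]
uniformly in the horizon $T$ and in the liabilities (Theorem \ref{th:cost}). Lastly, we interpolate between the two problems of \cite{HJP} by allowing $n$ redispatches. We do so for identical unit plants, none indispensable, on a lossless network with integer data and total demand $k$. Redispatching is worthless there if fines are unrestricted. With fixed liabilities the extra cost is, up to $O(1)$,
\[
\frac{2k}\rho\log T,\qquad \frac k\rho\log\log T,\qquad \frac k\rho\log\log\log T,\quad\dots\qquad\text{for } n=0,1,2,\dots
\]
(Theorem \ref{th:iter}). In each theorem a lower bound over all contracts is matched by an explicit construction. The $O(1)$ terms are not identified.

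\medskip
Our method rests on the continuation utilities of the producers. Under limited liability they become, after normalisation, martingales with values in $(0,1]$, and incentives force the martingale of a working producer to fluctuate. The lower bounds come from the limited amount of fluctuation that such a martingale can sustain. In the constructions, producers who come close to their limit are released from incentives and take the opposite side of the others' risk.

\medskip
\textbf{Related literature}. The Brownian model with exponential utility is due to Holmstr\"om and Milgrom \cite{HM}. The description of contracts by continuation utilities comes from Sannikov \cite{San} and Cvitani\'c, Possama\"i and Touzi \cite{CPT}, and for several agents from \'Elie and Possama\"i \cite{EP}. Bounds on the agent's realised payoff go back to Sappington \cite{Sap}. Limited liability in continuous time, with one agent, is studied by DeMarzo and Sannikov \cite{DS} and, on a finite horizon, by Bovo, De Angelis and Villeneuve \cite{BDV}. Chassang \cite{Ch} and Collina, Gupta and Roth \cite{CGR} approximate linear contracts by limited liability ones over long horizons.

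\medskip
The closest work is that of Liang, Sun, Tang and Zhang \cite{LSTZ}, whose principal shares a resource among agents causing adverse events. They show that contracts inducing permanent effort generally exist with two or more agents, although not with one. They compute such contracts by an iterative algorithm and give some in closed form. The insight that reallocation can sustain permanent effort is thus theirs. Our model has one aggregate Brownian signal, risk-averse agents and arbitrary network constraints. To our knowledge the exact threshold, the cost formula and the iterated logarithms have no counterpart in the literature.

\medskip
Keeping a fluctuating martingale inside a convex set is the subject of Larsson and Ruf \cite{LR}. Their martingales have a fixed rate of quadratic variation and must exit in finite time, whereas our constraint concerns relative volatility. Moving a martingale towards a vertex of a polytope is also the idea behind dependent rounding \cite{GKPS}. Graph entropy was introduced by K\"orner \cite{Ko}, and we use its description in \cite{CKLMS}.

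\medskip
Section \ref{sec:model} presents the model and the first two theorems. Section \ref{sec:few} treats a limited number of redispatches, and Section \ref{sec:ex} gives examples. The proofs are in the appendices.

\medskip
\textbf{Notations:} We write $[N]:=\{1,\dots,N\}$, $\mathbf 1_I\in\R^N$ for the indicator vector of $I\subset[N]$, and $\Ec$ for the stochastic exponential. For $u\geq0$ we set $\Log_0(u):=u$ and $\Log_{n+1}(u):=\log(1+\Log_n(u))$. The number of logarithms needed to bring $T$ to at most $1$ is $\log^\star T$. The letter $C$ denotes a positive constant, which may change from line to line but never depends on $T$, $n$ or the contract.

\section{The model}\label{sec:model}

We take the model of \cite{HJP} on $[0,T]$ and add one constraint.

\medskip
{\bf $\bullet$ The network.} The producers occupy the nodes $i\in[N]$ of an oriented graph. Node $i$ has demand $D_i\ge0$, capacity $Q^i\ge0$ and incident lines $E_i$. Line $e$ has resistance $r_e\geq0$ and flow bounds $0\le\underline\phi^e\le\overline\phi^e$. The feasible set $\hat P$ consists of the productions and flows $(q,\phi)$ such that
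\[
q^i\in[0,Q^i],\qquad \phi^e\in[\underline\phi^e,\overline\phi^e],\qquad q^i+\sum_{e\in E_i}\Big(\mathrm{sgn}(e,i)\phi^e-\frac{r_e}2(\phi^e)^2\Big)=D_i,
\]
where $\mathrm{sgn}(e,i)$ is $1$ if $e$ enters $i$ and $-1$ otherwise. This set is compact.

\medskip
{\bf $\bullet$ Pollution and moral hazard.} Let $W$ be a Brownian motion under $\P$, with completed filtration $(\Fc_t)$, and let $L:=L_0+\sigma W$ with $\sigma>0$. A \emph{plan} is a predictable $\hat P$-valued process. Producer $i$ has production cost $c_i(q^i)$ and gross emissions $p_i(q^i)$. It abates a hidden, predictable fraction $a^i_t\in[0,\bar a_i]$ of these emissions, at cost $h_i(a^i_t)$. The joint effort $a$ defines by Girsanov's theorem a measure $\P^a$, with expectation $\E^a$ and Brownian motion $W^a$, such that
\[
\dd L_t=\sum_{i=1}^N(1-a^i_t)p_i(q^i_t)\,\dd t+\sigma\,\dd W^a_t .
\]
The following assumption holds throughout. It covers the quadratic costs used in the examples of \cite{HJP}.

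\begin{assumption}
The set $\hat P$ is non-empty, and $c_i,p_i:\R_+\to\R_+$ are continuous and non-decreasing. Moreover $\bar a_i\in(0,1]$ and $h_i\in C^2([0,\bar a_i])$, with $h_i(0)=0$, $h_i'(0)\geq0$ and $h_i''>0$.
\end{assumption}

We fix positive constants $m_1,m_2,\bar p$ such that $m_1\leq h_i''\leq m_2$ and $p_i(Q^i)\leq\bar p$ for all $i$.

\medskip
{\bf $\bullet$ Contracts and the game between the producers.} Let $\rho>0$. A contract is a plan together with $\Fc_T$-measurable payments $\xi^i$ such that $\e^{-\rho\xi^i}\in L^r(\P)$ for some $r>1$. The net profit and the certainty equivalent of producer $i$ are
\[
G^i:=\xi^i-\int_0^T\big(h_i(a^i_t)+c_i(q^i_t)\big)\dd t,\qquad y^i:=-\frac1\rho\log\E^a\big[\e^{-\rho G^i}\big].
\]
Each producer maximises $y^i$ and has a reservation value $y_0^i$. A \emph{regulation} is a contract together with a Nash equilibrium $a$ at which $y^i\geq y_0^i$ for all $i$. It is \emph{strict} if the contract has no other equilibrium, as required in \cite{HJP}. Our lower bounds hold for all regulations and our constructions are strict, so the results are valid for either class.

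\medskip
{\bf $\bullet$ Social cost and limited liability.} Given a damage function $\Lambda$ and a target $\ell_0$, the ISO minimises
\[
J:=\E^a\bigg[\sum_{i=1}^N\int_0^Tc_i(q^i_t)\dd t+\int_0^T\Lambda(L_t-\ell_0)\dd t+\sum_{i=1}^N\xi^i\bigg].
\]
Let $V_0$ be the infimum of $J$ over all regulations. For $K\in\R_+^N$, let $V(K)$ be the infimum over those which satisfy, in equilibrium,
\begin{equation}\label{eq:LL}
G^i\geq y_0^i-K_i\quad\text{a.s.},\qquad i\in[N].
\end{equation}
We call $d_i:=y^i-\operatorname{ess\,inf}G^i\in[0,\infty]$ the \emph{exposure} of producer $i$, and $y^i-y_0^i$ its \emph{rent}. Adding a constant to $\xi^i$ changes neither the equilibria nor $d_i$. Participation and \eqref{eq:LL} together amount to
\begin{equation}\label{eq:rent}
y^i-y^i_0\geq(d_i-K_i)^+ .
\end{equation}
Any exposure beyond the liability of a producer must therefore be paid to it as a rent.

\begin{remark}
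Constraint \eqref{eq:LL} bounds the profit net of all costs, and $K_i=0$ means that producer $i$ never ends below its outside option. A bound on the gross payment $\xi^i$ would allow losses proportional to $T$. We do not study that constraint.
\end{remark}

\subsection{Nash equilibria and full abatement}

Put $\kappa:=\rho\sigma$, and let $a_i^\star(w)$ be the minimiser of $h_i(a)-wa$ over $[0,\bar a_i]$. The map $a_i^\star$ is Lipschitz, vanishes for $w\leq0$, and equals $\bar a_i$ exactly when $w\geq h_i'(\bar a_i)$. The next result is in substance the representation of \cite[Theorem 2.4]{HJP}, with the sign of $Z$ reversed so that $Z^i$ is a fine per unit of pollution. Appendix \ref{ap:red} proves it in the form we need.

\begin{proposition}\label{prop:rep}
$(i)$ For any contract and any Nash equilibrium $a$, there is a predictable $Z$, with $\int_0^T|Z_t|^2\dd t<\infty$ a.s., such that
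\begin{equation}\label{eq:rep}
M^i_t:=\E^a\big[\e^{-\rho(G^i-y^i)}\big|\Fc_t\big]=\Ec\Big(\kappa\int Z^i\dd W^a\Big)_t,\qquad a^i=a_i^\star\big(Z^ip_i(q^i)\big)\quad \dd t\otimes\dd\P\text{--a.e.}
\end{equation}
$(ii)$ Given a plan, a bounded predictable $Z$ and numbers $y^i\geq y_0^i$, there is a strict regulation with this plan and these certainty equivalents for which \eqref{eq:rep} holds.
\end{proposition}

\begin{definition}
A regulation is \emph{fully abating} if, for every $i$, $a^i=\bar a_i$ a.e.\ on $\{p_i(q^i)>0\}$. A set $I\subset[N]$ is \emph{dispensable} if some $(q,\phi)\in\hat P$ has $p_i(q^i)=0$ for all $i\in I$. Producer $i$ is \emph{pivotal} if $\{i\}$ is not dispensable. We set
\[
\Pi:=\mathrm{conv}\{\mathbf 1_I: I\text{ dispensable}\}.
\]
A plan has \emph{at most $n$ redispatches} if there are stopping times $0=\tau_0\leq\dots\leq\tau_{n+1}=T$ such that, on each $(\tau_j,\tau_{j+1}]$, the plan equals an $\Fc_{\tau_j}$-measurable element of $\hat P$.
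\end{definition}

Subsets of dispensable sets are dispensable, so $x\in\Pi$ and $0\leq x'\leq x$ imply $x'\in\Pi$. Our first theorem and its corollary are proved in Appendix \ref{ap:full}.

\begin{theorem}\label{th:full}
$(i)$ Let $x\in\Pi$ have positive coordinates. For every $T$ there is a strict, fully abating regulation with $d_i\leq-\rho^{-1}\log x^i$ for all $i$. Its plan is piecewise constant, and the expected number of redispatches is at most $2N$.

\smallskip
$(ii)$ Let $\nu:=\kappa^2\min_ih_i'(\bar a_i)^2/(8N\bar p^2)$. Every fully abating regulation satisfies
\[
\big((\e^{-\rho d_i}-\e^{-\nu T})^+\big)_{i\in[N]}\in\Pi,
\]
and has $d_i=\infty$ for every pivotal producer $i$.

\smallskip
$(iii)$ Suppose that $[N]$ is not dispensable. A fully abating regulation has an infinite exposure if it has at most $n$ redispatches for some integer $n$, or if all the $Z^i$ are non-negative.
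\end{theorem}

Hence finite bounds $\bar d_i$ on the exposures are compatible with full abatement for every horizon if and only if $(\e^{-\rho\bar d_i})_{i}\in\Pi$. This condition involves neither the noise level nor the effort costs. Part $(iii)$ shows that two features of our construction cannot be removed: the number of redispatches is unbounded, and some producers gain at times from a rise in pollution.

\begin{corollary}\label{cor:chi}
Suppose that no producer is pivotal, and set
\[
\chi:=\min_{x\in\Pi}\max_{i}\frac1{x^i}\leq N,\qquad \mathsf H:=\min_{x\in\Pi}\sum_{i=1}^N\log\frac1{x^i}.
\]
The infima of $\max_id_i$ and of $\sum_id_i$ over fully abating regulations are at most $\rho^{-1}\log\chi$ and $\rho^{-1}\mathsf H$, respectively. They converge to these values as $T\to\infty$, with error $O(\e^{-\nu T})$.
\end{corollary}

The first limit is the least common liability that permits full abatement without rents for every horizon. The second is the least total rent, in the long run, when $K=0$. Equivalently, $\chi$ is the least total weight on dispensable sets that covers each producer with weight at least one, which is a fractional chromatic number.

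\subsection{The cost of limited liability for the ISO}

We no longer impose full abatement. From now on $\Lambda(x)=\lambda x$ with $\lambda>0$, as in \cite[Section 3.2]{HJP}, so a unit emitted at time $t$ causes the damage $\alpha_t:=\lambda(T-t)$. For $\alpha\geq0$, $z\in\R^N$ and $(q,\phi)\in\hat P$, write $a^i=a_i^\star(z^ip_i(q^i))$ and
\[
g(\alpha,z,q):=\sum_{i=1}^N\Big(\alpha(1-a^i)p_i(q^i)+h_i(a^i)+\frac{\rho\sigma^2}2(z^i)^2+2c_i(q^i)\Big).
\]
Let $H(\alpha)$ be the infimum of $g(\alpha,\cdot)$, and $H_i(\alpha)$ its infimum subject to $z^i=0$. We set
\[
\Delta_i:=\int_0^T(H_i-H)(\alpha_t)\,\dd t .
\]

\begin{proposition}\label{prop:J}
We have $V_0=\lambda(L_0-\ell_0)T+\sum_iy_0^i+\int_0^TH(\alpha_t)\dd t$. For every regulation,
\begin{equation}\label{eq:J}
J-V_0=\sum_{i=1}^N(y^i-y^i_0)+\E^a[\Gamma],\qquad \Gamma:=\int_0^T\gamma_t\,\dd t,\qquad \gamma_t:=g(\alpha_t,Z_t,q_t)-H(\alpha_t)\geq0 .
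\end{equation}
\end{proposition}

This is the linear case of \cite[Proposition 2.8]{HJP}. It shows that $\Delta_i$ is the increase of $V_0$ when the profit of producer $i$ must be riskless. We can now state the second theorem. Both results are proved in Appendix \ref{ap:cost}.

\begin{theorem}\label{th:cost}
Let $\Lambda(x)=\lambda x$. For every network, every $T>0$ and every $K\in\R_+^N$,
\[
-C\leq V(K)-V_0-\sum_{i=1}^N\Big(\frac1\rho\log(1+\rho\Delta_i)-K_i\Big)^+\leq\frac N\rho\big(1+\log(2N^2)\big),
\]
where $C$ depends only on $N,\rho,\sigma,\lambda,\bar p,m_1,m_2$ and $(\bar a_i)_i$.
\end{theorem}

Only the individual quantities $\Delta_i$ appear, although losing the efforts of two producers may cost far more than $\Delta_i+\Delta_j$. The reason is that the ISO can arrange never to lose two at once.

\begin{remark}\label{rem:growth}
Let $\mu:=\min_{\hat P}\sum_j(1-\bar a_j)p_j(q^j)$, and let $\mu_i$ be the same minimum with $\bar a_i$ replaced by $0$. Full effort at a minimiser is enforced by a fixed $z$, so $\alpha\mu\leq H(\alpha)\leq\alpha\mu+C$, and likewise for $H_i$ and $\mu_i$. Thus $\Delta_i=\frac\lambda2(\mu_i-\mu)T^2+O(T)$. For fixed $K$, each producer who pollutes at every minimiser defining $\mu$ contributes $\frac2\rho\log T+O(1)$ to the cost as $T\to\infty$.
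\end{remark}

\begin{remark}\label{rem:plus}
The simulations of \cite{HJP} use $\Lambda(x)=\lambda x^+$. Since $L_t\geq L_0+\mu t+\sigma W^a_t$, this changes the cost of any regulation by at most $\lambda\int_0^\infty\E[(L_0-\ell_0+\mu t+\sigma W_t)^-]\dd t$, which is finite if $\mu>0$. In that case Theorems \ref{th:cost} and \ref{th:iter} hold for this damage too, with the same $\Delta_i$ and with the error bounds enlarged by this amount.
\end{remark}

\section{A problem with few redispatches}\label{sec:few}

\subsection{The new problem}

Changing the dispatch is operationally costly, which is why constant plans are studied in \cite[Section 3]{HJP}. Let $V^n(K)$ be the infimum of $J$ over the regulations that satisfy \eqref{eq:LL} and have at most $n$ redispatches. Constant plans correspond to $n=0$. To isolate the role of liability, we consider networks in which redispatching has no other use.

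\begin{assumption}\label{as:id}
The lines are lossless, demands and flow bounds are integers, $Q^i\in\{0,1\}$, and $k:=\sum_iD_i\geq1$. All producers have $h_i=h$, $\bar a_i=\bar a$, $c_i(q)=cq$ and $p_i(q)=pq$, with $p>0$. No producer is pivotal.
\end{assumption}

\subsection{The value of each redispatch}

\begin{theorem}\label{th:iter}
Let $\Lambda(x)=\lambda x$ and let Assumption \ref{as:id} hold. Then $V_0$ is attained with a constant plan. For each $K\in\R_+^N$ there is a constant $C$ such that, for all $n\geq0$ and $T>0$,
\[
\Big|V^n(K)-V_0-\frac k\rho\Log_{n+1}(T^2)\Big|\leq C .
\]
\end{theorem}

The constant does not depend on $n$. Hence the cost of limited liability stays bounded as $T\to\infty$ if and only if $n\geq\log^\star T-O(1)$.

\medskip
The proof is in Appendix \ref{ap:few}, and its idea is as follows. With no redispatch left, a producer reaching its limit costs the ISO an amount of order $T^2$. Making this rare enough requires an exposure of order $\log T$. With one redispatch in reserve, the ISO bears that expense only after a first producer has approached its limit. The event to be made rare then costs $\log T$ rather than $T^2$, and an exposure of order $\log\log T$ suffices. Each further redispatch adds one logarithm, and the lower bound shows that no contract does better.

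\section{Examples of networks}\label{sec:ex}

\textbf{No congestion.} Take $N$ polluting plants of unit capacity which can share an integer demand $k<N$ in any proportions. Then $\Pi=\{x\in[0,1]^N:\sum_ix^i\leq N-k\}$, and the least common bound valid for all horizons is $\frac1\rho\log\frac N{N-k}$. For two plants, either of which can serve the demand, it is $\rho^{-1}\log2$.

\medskip
\textbf{Arbitrary graphs.} Take a simple graph with $m$ vertices. At each vertex place a plant with $p_i(q)=q$, no demand and capacity $m$. For each edge add a node with unit demand and no capacity, fed from both endpoints by lossless lines with flows in $[0,1]$. A set of nodes is dispensable exactly when the vertices it contains are independent. So $\chi$ is the usual fractional chromatic number of the graph, and by \cite{CKLMS} $\mathsf H/m$ is its K\"orner entropy for the uniform distribution. For a pentagon the least common bound is $\rho^{-1}\log\frac52$.

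\medskip
\textbf{The Chilean network.} In \cite[Section 4]{HJP} the northern node has a demand of $3000$ MWh, can produce $1800$ MWh without emissions, and only exports. It is therefore pivotal, and no finite exposure sustains full abatement. By Remarks \ref{rem:growth} and \ref{rem:plus}, fixed liabilities cost at least $\frac2\rho\log T-C$.

\appendix

\section{Reduction to bounded martingales}\label{ap:red}

\subsection{Representation of regulations}

\begin{proof}[Proof of Proposition \ref{prop:rep}]
$(i)$ The Girsanov densities have moments of all orders, so $M^i_T\in L^{r'}(\P^a)$ for some $r'>1$. The process $W^a$ has the martingale representation property under $\P^a$ \cite[Theorem III.5.24]{JS}. As $M^i>0$ and $M^i_0=1$, this gives $Z^i$.

Put $w:=Z^ip_i(q^i)$ and $v:=a_i^\star(w)-a^i$. The deviation $a^i+\varepsilon v$ is not profitable, so
\[
\varepsilon\in[0,1]\longmapsto\E^a\bigg[M^i_T\exp\Big(\rho\int_0^T\big(h_i(a^i_t+\varepsilon v_t)-h_i(a^i_t)\big)\dd t\Big)\Ec\Big(-\frac\varepsilon\sigma\int v\,p_i(q^i)\dd W^a\Big)_T\bigg]
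\]
is minimal at $0$. H\"older's inequality allows us to differentiate under the expectation. Using $\dd\langle M^i,W^a\rangle=\rho\sigma Z^iM^i\dd t$, we obtain
\[
\E^a\int_0^TM^i_t\,v_t\big(h_i'(a^i_t)-w_t\big)\dd t\geq0 .
\]
The optimality of $a_i^\star(w)$ gives $v\,(h_i'(a_i^\star(w))-w)\leq0$. Hence $v\,(h_i'(a^i)-w)\leq-m_1v^2$, and $v=0$ a.e.

\medskip
$(ii)$ Set $a^i:=a_i^\star(Z^ip_i(q^i))$, $M^i:=\Ec(\kappa\int Z^i\dd W^a)$ and
\[
\xi^i:=y^i+\int_0^T\big(h_i(a^i_t)+c_i(q^i_t)\big)\dd t-\frac1\rho\log M^i_T .
\]
This is a contract because $Z$ is bounded. For any joint effort $\hat a$, with profits $\hat G^i$, put
\[
\eta^i:=h_i(\hat a^i)-h_i(a^i)+Z^i\sum_{j}(a^j-\hat a^j)p_j(q^j),\qquad \Ec^i:=\Ec\Big(\kappa\int Z^i\dd W^{\hat a}\Big).
\]
Since $\sigma\dd W^a=\sigma\dd W^{\hat a}+\sum_j(a^j-\hat a^j)p_j(q^j)\dd t$, we have $\e^{-\rho(\hat G^i-y^i)}=\Ec^i_T\exp(\rho\int_0^T\eta^i_t\dd t)$. If $\hat a$ differs from $a$ only in coordinate $i$, then $\eta^i\geq0$. Thus $a$ is an equilibrium, with certainty equivalents $y^i$.

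Now let $\hat a$ be any equilibrium, with $\hat M$ and $\hat Z$ given by $(i)$. The process
\[
Y^i_t:=\E^{\hat a}\Big[\Ec^i_T\,\e^{\rho\int_t^T\eta^i_s\dd s}\Big|\Fc_t\Big]\Big/\Ec^i_t
\]
lies between two positive constants, and $Y^i_T=1$. It is a constant multiple of $\hat M^i_t\,\e^{-\rho\int_0^t\eta^i_s\dd s}/\Ec^i_t$, so
\[
\dd Y^i=-(\rho\eta^iY^i+\kappa Z^i\zeta^i)\dd t+\zeta^i\dd W^{\hat a},\qquad \zeta^i:=\kappa Y^i(\hat Z^i-Z^i).
\]
The maps $h_j$ and $a_j^\star$ are Lipschitz, so the drift is bounded by a multiple of $|\zeta|$. It\^o's formula, Young's inequality and localisation give, for some finite $C_1$ depending on the contract,
\[
\E^{\hat a}|Y_t-\mathbf 1_{[N]}|^2+\frac12\E^{\hat a}\int_t^T|\zeta_s|^2\dd s\leq C_1\int_t^T\E^{\hat a}|Y_s-\mathbf 1_{[N]}|^2\dd s .
\]
By Gronwall's lemma $\zeta=0$. Therefore $\hat Z=Z$ and $\hat a=a$.
\end{proof}

\subsection{Estimates for bounded martingales}

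By \eqref{eq:rep}, $\e^{\rho d_i}=\|M^i_T\|_\infty$. When $d_i<\infty$, the process
\begin{equation}\label{eq:X}
X^i:=\e^{-\rho d_i}M^i
\end{equation}
is thus a $(0,1]$-valued $\P^a$-martingale with $\dd X^i=\kappa Z^iX^i\dd W^a$. We write $\Q^i:=M^i_T\cdot\P^a$.

\begin{lemma}\label{lem:mart}
Let $X$ be a $(0,1]$-valued $\P^a$-martingale with $\dd X=\beta X\dd W^a$. Let $\Q:=(X_T/X_0)\cdot\P^a$, and let $\tau\le T$ be a stopping time.

$(i)$ For every number $v\geq0$, $\E^a\big[X_T\mathbf 1_{\{\int_0^T\beta_t^2\dd t\geq v\}}\big]\leq\e^{-v/8}$.

$(ii)$ If $v\geq0$ is $\Fc_\tau$-measurable and $\int_\tau^T\beta_t^2\dd t\geq v$ a.s., then $v=0$ a.s.

$(iii)$ We have $\E^\Q[\int_\tau^T\beta_t^2\dd t\,|\Fc_\tau]\leq-2\log X_\tau$, and $\E^\Q[U|\Fc_\tau]\leq\E^a[U|\Fc_\tau]/X_\tau$ for every $U\geq0$.
\end{lemma}

\begin{proof}
For $\theta>0$, the process $X^\theta\exp(-\frac{\theta(\theta-1)}2\int_0^\cdot\beta_t^2\dd t)$ is a positive local martingale. Taking $\theta=1/2$ and using $X_T\leq X_T^{1/2}$ gives $(i)$. For $\theta>1$ the process is bounded, hence a martingale. In the setting of $(ii)$ this yields $X_\tau\leq\e^{-(\theta-1)v/2}$, and we let $\theta\to\infty$.

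Under $\Q$, $\tilde W:=W^a-\int_0^\cdot\beta_t\dd t$ is a Brownian motion, and for $t\ge\tau$
\[
\int_\tau^t\beta_s\dd\tilde W_s+\frac12\int_\tau^t\beta_s^2\dd s=\log X_t-\log X_\tau\leq-\log X_\tau .
\]
Localisation gives the first claim of $(iii)$. The second follows from Bayes' formula and $X_T\leq1$.
\end{proof}

\subsection{Contracts built in stages}\label{ap:stages}

In each construction we define a plan, a bounded $Z$ and a $(0,1]^N$-valued process $X$ with $\dd X^i=\kappa Z^iX^i\dd W^a$. Proposition \ref{prop:rep}$(ii)$ then gives a strict regulation with $M^i=X^i/X^i_0$, so that
\begin{equation}\label{eq:dup}
\rho d_i\leq-\log X^i_0 .
\end{equation}
When liabilities are given, we choose $y^i$ to make \eqref{eq:rent} an equality.

The constructions proceed by stages $(\tau,\tau']$, where $\tau'$ is a hitting time capped at $T$. Within a stage, the plan and the efforts are Borel functions of time and of a label known at $\tau$. The increments of $W^a$ in the stage can thus be read from $L$, and the state process is an explicit functional of them. All processes are therefore adapted. Under $\P$ the state has bounded drift and diffusion coefficients, so it would converge at an accumulation point of stages. In each construction, infinitely many stages would require infinitely many moves of a fixed size. Hence there are a.s.\ finitely many stages.

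We say that producer $l$ \emph{hedges} during a stage if the other sensitivities are prescribed, bounded and non-negative, and $X^l$ is defined by keeping $\sum_iX^i$ constant. In that case
\begin{equation}\label{eq:hedge}
Z^l=-\frac1{X^l}\sum_{i\neq l}Z^iX^i\leq0,\qquad a^l=0,\qquad \frac{\rho\sigma^2}2(Z^l)^2\dd t=\frac{\dd\langle X^l\rangle}{2\rho(X^l)^2}.
\end{equation}
The process $Z^l$ is bounded as long as $X^l$ stays away from zero.

\section{Full abatement}\label{ap:full}

\begin{proof}[Proof of Theorem \ref{th:full}]
$(i)$ By Carath\'eodory's theorem, $x=\sum_{j=1}^m\pi^j_0\mathbf 1_{I_j}$ with $m\leq N+1$, dispensable sets $I_j$, and positive weights of sum one. For each $j$ choose an element of $\hat P$ at which no member of $I_j$ pollutes. Choose $\bar z>0$ such that, at these $m$ elements, $\bar zp_i(q^i)\geq h_i'(\bar a_i)$ whenever $p_i(q^i)>0$.

The state is a probability vector $\pi$, started at $\pi_0$. At the beginning of a stage, pick an index $l$ with $\pi^l\geq1/m$. Dispatch according to the $l$-th element, and let
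\[
\dd\pi^j=\kappa\bar z\,\pi^j\dd W^a\quad(j\neq l),\qquad \pi^l=1-\sum_{j\neq l}\pi^j .
\]
The stage ends when $\pi^l=1/(2m)$. All weights remain positive, and each $i$ belongs to some $I_j$. Therefore $X^i:=\sum_{j:\,i\in I_j}\pi^j$ takes values in $(0,1]$, and $X_0=x$.

If $i\notin I_l$, then $X^i$ is a sum of weights with $j\neq l$, so $Z^i=\bar z$. If $i\in I_l$, the same is true of $1-X^i$, so
\[
Z^i=-\bar z(1-X^i)/X^i\in[-2m\bar z,0].
\]
A producer who pollutes in this stage lies outside $I_l$, and its effort is $\bar a_i$. All other efforts are zero. Appendix \ref{ap:stages} now gives a strict, fully abating regulation with the stated exposures.

During a stage, $1-\pi^l$ is a non-negative martingale which starts at most at $1-1/m$. It reaches $1-1/(2m)$ with conditional probability at most $(2m-2)/(2m-1)$. The expected number of redispatches is thus at most $2m-2\leq2N$.

\medskip
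$(ii)$ Let $b:=\kappa\min_ih_i'(\bar a_i)/\bar p>0$. By \eqref{eq:rep}, full abatement forces $\kappa Z^i\geq b$ a.e.\ on $\{p_i(q^i)>0\}$. Let $I$ be the random set of producers who pollute for a total time less than $T/N$. The times at which some member of $I$ pollutes have measure less than $T$, so at some time none of them does. Thus $I$ is dispensable, and $\E^a[\mathbf 1_I]\in\Pi$.

If $d_i<\infty$, Lemma \ref{lem:mart}$(i)$ applied to \eqref{eq:X} gives
\[
\e^{-\rho d_i}=\E^a[X^i_T]\leq\P^a(i\in I)+\e^{-b^2T/(8N)}=\P^a(i\in I)+\e^{-\nu T}.
\]
The resulting bound is trivial if $d_i=\infty$. The first claim follows, since $\Pi$ is closed downwards. A pivotal producer has $\int_0^T(\kappa Z^i_t)^2\dd t\geq b^2T$, so $d_i<\infty$ would contradict Lemma \ref{lem:mart}$(ii)$.

\medskip
$(iii)$ Suppose that all exposures are finite. If there are at most $n$ redispatches, let $j$ be the largest index with $\P(\tau_j<T)>0$, so that $\tau_{j+1}=T$ a.s. Some producer pollutes at every element of $\hat P$. Hence there are an index $i$ and an event in $\Fc_{\tau_j}$, of positive probability, on which $\tau_j<T$ and $i$ pollutes throughout $(\tau_j,T]$. On this event $\int_{\tau_j}^T(\kappa Z^i_t)^2\dd t\geq b^2(T-\tau_j)$, which contradicts Lemma \ref{lem:mart}$(ii)$.

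If all the $Z^i$ are non-negative, then $\beta:=\kappa\sum_iZ^i$ satisfies $\beta\geq b$ and $\beta^2\geq\kappa^2|Z|^2$. So $\Ec(\int\beta\dd W^a)\leq\prod_iM^i$ is bounded. After rescaling, this again contradicts Lemma \ref{lem:mart}$(ii)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:chi}]
Singletons are dispensable, so $N^{-1}\mathbf 1_{[N]}\in\Pi$. The upper bounds follow from Theorem \ref{th:full}$(i)$. For the lower bounds we may thus assume that $d_i\leq C$ for all $i$. By Theorem \ref{th:full}$(ii)$, the vector $(1-C\e^{-\nu T})(\e^{-\rho d_i})_i$ then belongs to $\Pi$ for large $T$. Taking logarithms concludes the proof.
\end{proof}

\section{Value of the ISO}\label{ap:cost}

Replacing $z^i$ by its projection on $[0,\alpha]$ does not increase $g$. Indeed, negative values induce the same effort as $0$, while $z^i=\alpha$ induces the effort minimising $h_i(a)-\alpha p_i(q^i)a$. By compactness and measurable selection, $H(\alpha_t)$ and $H_i(\alpha_t)$ have minimisers which are Borel in $t$, with $z\in[0,\lambda T]^N$.

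\begin{proof}[Proof of Proposition \ref{prop:J}]
Stop $M^i$ when $\int_0^\cdot(Z^i_t)^2\dd t$ reaches a level that tends to infinity. Jensen's inequality and Fatou's lemma, applied to the non-negative convex function $x-1-\log x$, give
\[
\E^a[-\log M^i_T]=\frac{\kappa^2}2\E^a\int_0^T(Z^i_t)^2\dd t\in[0,\infty].
\]
We also have $G^i=y^i-\rho^{-1}\log M^i_T$ and, by Fubini's theorem,
\[
\E^a\int_0^T\lambda(L_t-L_0)\dd t=\E^a\int_0^T\alpha_t\sum_i(1-a^i_t)p_i(q^i_t)\dd t .
\]
Hence $J=\lambda(L_0-\ell_0)T+\sum_iy^i+\E^a\int_0^Tg(\alpha_t,Z_t,q_t)\dd t$. By Proposition \ref{prop:rep}$(ii)$, the minimisers for $H(\alpha_t)$ can be implemented with $y^i=y^i_0$. Both claims follow.
\end{proof}

The next lemma shows that a valuable producer must be given a sizeable sensitivity, unless the ISO accepts a comparable loss.

\begin{lemma}\label{lem:point}
Let $\delta_i:=H_i-H$. For all $\alpha\geq0$, $z\in\R^N$ and $(q,\phi)\in\hat P$, with $\gamma:=g(\alpha,z,q)-H(\alpha)$,
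\[
\delta_i(\alpha)\leq2\gamma+C\big(1+\delta_i(\alpha)\big)(z^i)^2 .
\]
Moreover, $\max_{t\in[0,T]}\delta_i(\alpha_t)\leq(2\lambda N\bar p\,\Delta_i)^{1/2}$.
\end{lemma}

\begin{proof}
Write $p=p_i(q^i)$ and $a=a_i^\star(z^ip)$. Replacing $z^i$ by $0$ shows that
\begin{equation}\label{eq:drop}
\delta_i(\alpha)\leq\gamma+\alpha pa .
\end{equation}
This settles the case $a=0$. If $a>0$, then $z^ip\geq h_i'(a)\geq m_1a$. In particular, $a>\bar a_i/2$ implies $z^i\geq m_1\bar a_i/(2\bar p)$, and the inequality holds in that case too.

Suppose that $0<a\leq\bar a_i/2$. The sensitivity $z':=h_i'(2a)/p$ induces the effort $2a$. It satisfies
\[
z'\leq\frac{h_i'(a)+m_2a}p\leq\Big(1+\frac{m_2}{m_1}\Big)z^i,\qquad h_i(2a)-h_i(a)\leq apz'\leq\frac{\bar p^2}{m_1}z^iz' .
\]
Replacing $z^i$ by $z'$ therefore gives $H(\alpha)\leq g(\alpha,z,q)-\alpha pa+C(z^i)^2$. So $\alpha pa\leq\gamma+C(z^i)^2$, and \eqref{eq:drop} proves the first claim.

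Both $H$ and $H_i$ are infima of affine functions with slopes in $[0,N\bar p]$, and they agree at $0$. Hence $s\mapsto\delta_i(\lambda s)$ is non-negative, vanishes at $0$, and is $\lambda N\bar p$-Lipschitz. If its maximum on $[0,T]$ is $\delta$, the region under its graph contains a triangle of area $\delta^2/(2\lambda N\bar p)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cost}]
\emph{Lower bound.} Take a regulation with $J<\infty$ which satisfies \eqref{eq:LL}. Its exposures are finite. Integrating Lemma \ref{lem:point} in time gives
\[
\Delta_i\leq2\Gamma+C\big(1+\sqrt{\Delta_i}\big)\int_0^T(Z^i_t)^2\dd t\quad\text{a.s.}
\]
We take expectations under $\Q^i$. By Lemma \ref{lem:mart}$(iii)$,
\[
\Delta_i\leq2\e^{\rho d_i}\E^a[\Gamma]+C\big(1+\sqrt{\Delta_i}\big)d_i .
\]
Young's inequality yields $\Delta_i\leq4\e^{\rho d_i}\E^a[\Gamma]+C(1+d_i^2)$, and so $1+\rho\Delta_i\leq C\e^{\rho d_i}(1+\E^a[\Gamma])$. Equivalently,
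\[
d_i\geq\frac1\rho\log(1+\rho\Delta_i)-\frac1\rho\log\big(1+\E^a[\Gamma]\big)-C .
\]
With \eqref{eq:rent} and \eqref{eq:J}, this gives
\[
J-V_0\geq\sum_{i=1}^N\Big(\frac1\rho\log(1+\rho\Delta_i)-K_i\Big)^+ +\E^a[\Gamma]-\frac N\rho\log\big(1+\E^a[\Gamma]\big)-C .
\]
The function $u\mapsto u-\frac N\rho\log(1+u)$ is bounded below on $\R_+$, which proves the lower bound.

\medskip
\emph{Upper bound.} Start from $X^i_0:=1/(2N^2(1+\rho\Delta_i))$. At the beginning of each stage we distinguish two cases.
\begin{itemize}
\item If $\max_iX^i<1/N$, use the minimiser for $H(\alpha_t)$ until $\max_iX^i=1/N$.
\item Otherwise pick $l$ with $X^l\geq1/N$. Take the plan and the sensitivities $(Z^i)_{i\neq l}$ from the minimiser for $H_l(\alpha_t)$, and let $l$ hedge until $X^l=1/(2N)$.
\end{itemize}
The sum $\sum_iX^i$ is at most $1$ in stages of the first kind and constant in those of the second. So $X$ stays in $(0,1]^N$, and Appendix \ref{ap:stages} applies.

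In stages of the first kind $\gamma_t=0$. While $l$ hedges, \eqref{eq:hedge} gives
\[
\gamma_t\,\dd t\leq\delta_l(\alpha_t)\dd t+\frac{2N^2}\rho\dd\langle X^l\rangle_t .
\]
By Doob's inequality, the probability that $l$ ever hedges is at most $NX^l_0$. Also $\E^a\langle X^l\rangle_T\leq\E^a[(X^l_T)^2]\leq X^l_0$. Therefore
\[
\E^a[\Gamma]\leq\sum_{l=1}^NX^l_0\Big(N\Delta_l+\frac{2N^2}\rho\Big)\leq\frac N\rho .
\]
By \eqref{eq:dup}, $\rho d_i\leq\log(1+\rho\Delta_i)+\log(2N^2)$. We conclude with \eqref{eq:J}.
\end{proof}

\section{The problem with few redispatches}\label{ap:few}

Assumption \ref{as:id} is in force. Every feasible $q$ lies in $[0,1]^N$ and has sum $k$, so at least $k$ of its coordinates are at least $1/N$. For each $l$ there is a feasible $q$ with $q^l=0$. By integrality of network flows, it can be chosen in $\{0,1\}^N$.

\begin{lemma}\label{lem:id}
There is a Borel map $z^\star$, with $z^\star(\alpha)\in[0,\alpha]$, such that every feasible $q\in\{0,1\}^N$ attains $H(\alpha)$ with $z^i=q^iz^\star(\alpha)$. Moreover, there is $\underline\alpha>0$ such that, for all $\alpha\ge0$, all $z$ and all feasible $q$, the gap $\gamma:=g(\alpha,z,q)-H(\alpha)$ satisfies
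\begin{gather}
|z|^2\leq C(1+\gamma),\qquad \gamma\leq C(1+\alpha+|z|^2),\label{eq:a}\\
1\leq C\big(\gamma/\alpha+(z^i)^2\big)\qquad\text{if }\alpha\geq\underline\alpha\text{ and }q^i\geq1/N.\label{eq:b}
\end{gather}
\end{lemma}

\begin{proof}
For $\zeta\in\R$ and $x\in[0,1]$, let $\psi(\zeta,x):=\alpha pxa-h(a)-\frac{\rho\sigma^2}2\zeta^2$ with $a=a^\star(\zeta px)$. Let $\Psi:=\max_\zeta\psi(\zeta,1)$. As in Appendix \ref{ap:cost}, there is a Borel maximiser $z^\star(\alpha)\in[0,\alpha]$. The pairs $(\zeta,x)$ and $(x\zeta,1)$ induce the same effort, so $\psi(\zeta,x)\leq x\psi(x\zeta,1)\leq x\Psi$. Since $g=k(\alpha p+2c)-\sum_i\psi(z^i,q^i)$, the first claim follows, and
\[
\gamma=\sum_i\big(q^i\Psi-\psi(z^i,q^i)\big)
\]
is a sum of non-negative terms. The choice $\zeta=h'(\bar a)/p$ shows that $\alpha p\bar a-C\leq\Psi\leq\alpha p\bar a$. This gives the second bound in \eqref{eq:a} and, for each $i$,
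\[
\gamma\geq\alpha pq^i(\bar a-a^i)+\frac{\rho\sigma^2}2(z^i)^2-C .
\]
The first bound in \eqref{eq:a} follows. For \eqref{eq:b}, either $a^i>\bar a/2$ and $z^i\geq m_1\bar a/(2p)$, or $\gamma\geq\alpha p\bar a/(2N)-C$. The last quantity is at least $\alpha p\bar a/(4N)$ for large $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:iter}]
By Lemma \ref{lem:id} and Propositions \ref{prop:rep} and \ref{prop:J}, a constant plan attains $V_0$.

\medskip
\emph{Lower bound.} Take a regulation with $J<\infty$ which satisfies \eqref{eq:LL} and has at most $n$ redispatches. With $X^i$ as in \eqref{eq:X}, put $u^i:=-\log X^i\geq0$ and $u:=\sum_iu^i$. For $0\leq j\leq n$ define
\[
s_j:=T-\tau_j,\qquad \Gamma_j:=\int_{\tau_j}^T\gamma_t\dd t,\qquad B_j:=\rho\,\E^a[\Gamma_j|\Fc_{\tau_j}],\qquad F_j:=u_{\tau_j}+B_j .
\]
We prove by backward induction on $j$ that
\begin{equation}\label{eq:ind}
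F_j\geq k\Log_{n+1-j}(s_j^2)-C^\star\quad\text{a.s.}
\end{equation}
The constant $C^\star\ge0$ is chosen at the end, and the constants $C$ below do not depend on it or on $j$. The case $j=0$ is the desired bound, since $\rho(J-V_0)\geq F_0-\rho\sum_iK_i$ by \eqref{eq:rent} and \eqref{eq:J}.

Fix $j$, and assume \eqref{eq:ind} for $j+1$ if $j<n$. Let $f(s):=\Log_{n-j}(s^2)$. The function $\Log_{n-j}$ is increasing, concave, null at zero and below the identity. Hence $f(s)\leq s^2$ and $f(s/2)\geq f(s)/4$.

\smallskip
\emph{Step 1.} We show that, on the $\Fc_{\tau_j}$-measurable event where the production chosen at $\tau_j$ has $q^i\geq1/N$,
\begin{equation}\label{eq:key}
1+f(s_j)\leq C(1+C^\star)\big(1+(u_{\tau_j})^2+R\big),\qquad R:=\exp(u^i_{\tau_j})B_j .
\end{equation}
This is clear where $s_j\leq2\underline\alpha/\lambda$, so we work where $s_j>2\underline\alpha/\lambda$. Write $\tilde\E$ for $\E^{\Q^i}[\,\cdot\,|\Fc_{\tau_j}]$. Lemma \ref{lem:mart}$(iii)$ gives
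\[
\tilde\E\int_{\tau_j}^T(Z^i_t)^2\dd t\leq Cu_{\tau_j},\qquad \rho\,\tilde\E[\Gamma_j]\leq R,\qquad \tilde\E[B_{j+1}]\leq R\quad\text{if }j<n .
\]
Let $\vartheta:=\tau_{j+1}\wedge(\tau_j+s_j/2)$. On $(\tau_j,\vartheta]$ we have $q^i\geq1/N$ and $\alpha_t\geq\lambda s_j/2\geq\underline\alpha$. Integrating \eqref{eq:b}, we get
\begin{equation}\label{eq:dur}
\tilde\E[\vartheta-\tau_j]\leq C\big(R/s_j+u_{\tau_j}\big).
\end{equation}

Let $A:=\{\tau_{j+1}\leq\tau_j+s_j/2\}$. Where $\tilde\E[\mathbf 1_A]\leq1/2$, the left side of \eqref{eq:dur} is at least $s_j/4$. Young's inequality then gives $s_j^2\leq C(R+(u_{\tau_j})^2)$, and \eqref{eq:key} follows. This covers $j=n$, because $\tau_{n+1}=T$.

Where $\tilde\E[\mathbf 1_A]>1/2$, we use the induction hypothesis. On $A$ we have $\vartheta=\tau_{j+1}$ and $s_{j+1}\geq s_j/2$, so $F_{j+1}+C^\star\geq f(s_j)/4$. Therefore
\[
f(s_j)/8\leq C^\star+\tilde\E[F_{j+1}\mathbf 1_A]\leq C^\star+\tilde\E[u_\vartheta]+R .
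\]
Under $\Q^i$, the drift of $u^l$ is $\kappa^2(\frac12(Z^l)^2-Z^lZ^i)$, which is at most $C(1+\gamma_t)$ by \eqref{eq:a}. As $u\geq0$, localisation and Fatou's lemma give
\[
\tilde\E[u_\vartheta]\leq u_{\tau_j}+C\,\tilde\E[\vartheta-\tau_j+\Gamma_j]\leq C(u_{\tau_j}+R),
\]
where we used \eqref{eq:dur} and $s_j>2\underline\alpha/\lambda$. This proves \eqref{eq:key}.

\smallskip
\emph{Step 2.} Let $w:=(1+f(s_j))/(C(1+C^\star))$, with the constant of \eqref{eq:key}. Almost surely,
\[
w\leq1+(u_{\tau_j})^2+\exp(u^i_{\tau_j})B_j\quad\text{for at least $k$ indices }i .
\]
If $1+(u_{\tau_j})^2\geq w/2$, then
\[
F_j\geq u_{\tau_j}\geq k\log\big(1+(u_{\tau_j})^2\big)-C\geq k\log w-C .
\]
Otherwise $B_j>0$ and $u^i_{\tau_j}\geq\log(w/2)-\log B_j$ for $k$ indices, so
\[
F_j\geq k\log(w/2)+B_j-k\log B_j\geq k\log w-C .
\]
In both cases $F_j\geq k\Log_{n+1-j}(s_j^2)-k\log(1+C^\star)-C$. We choose $C^\star$ so large that $C^\star\geq k\log(1+C^\star)+C$. This closes the induction, with $C^\star$ independent of $n$.

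\medskip
\emph{Upper bound.} For a constant $\Theta\geq8N$ to be chosen, let
\[
\varepsilon_j:=\frac1{\Theta\,(1+\Log_{n-j}(T^2))},\qquad 0\leq j\leq n .
\]
We keep $\sum_iX^i=1$, and we alternate working phases, numbered from $0$ to $n$, with lotteries.

\smallskip
\emph{Working phase $j$.} A producer $l$ hedges. The plan is constant, with $q=\mathbf 1_S$ for a set $S$ of $k$ producers not containing $l$. We take $Z^i_t=q^iz^\star(\alpha_t)$ for $i\neq l$. The phase starts from a state with
\begin{equation}\label{eq:start}
X^S:=\sum_{i\in S}X^i\leq\varepsilon_j,\qquad \sum_{i\notin S\cup\{l\}}X^i\leq\frac14,
\end{equation}
and it ends when $X^S=1/4$. For $j=0$ we choose any $l$, and we take $X^i_0=\varepsilon_0/k$ on $S$ and $X^i_0=1/(4N)$ outside $S\cup\{l\}$.

The phase ends before $T$ with conditional probability at most $4\varepsilon_j$. Throughout it, $X^l\geq1/2$ and $\dd X^l=-\dd X^S$. By Lemma \ref{lem:id} and \eqref{eq:hedge}, $\gamma_t\dd t\leq\frac2\rho\dd\langle X^S\rangle_t$. The phase thus contributes at most $C\varepsilon_j$ to $\Gamma$ in conditional expectation. If phase $n$ ends before $T$, we keep the plan and set $Z=0$ from then on. By \eqref{eq:a}, this contributes at most $C(1+T^2)$.

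\smallskip
\emph{Lottery after phase $j<n$.} The plan is left unchanged, and the lottery consists of rounds. In each round a producer $l$ with $X^l\geq1/N$ hedges, and $Z^i=\sqrt{1+T}$ for all $i\neq l$. Then $1-X^l$ is a geometric Brownian motion with volatility $\kappa\sqrt{1+T}$. It starts in $[1/(2N),1-1/N]$. If it reaches $1-1/(2N)$, a new round begins. If it first reaches $\varepsilon_{j+1}$, we redispatch and begin phase $j+1$ with hedger $l$. Condition \eqref{eq:start} then holds.

A round is followed by another with conditional probability at most $(2N-2)/(2N-1)$, so the expected number of rounds is below $2N$. It\^o's formula for $\log(1-X^l)$ bounds the conditional expected length of a round by
\[
\frac{2\log(1/\varepsilon_{j+1})}{\kappa^2(1+T)} .
\]
During the lottery all sensitivities are bounded by $2N\sqrt{1+T}$, so $\gamma_t\leq C(1+T)$ by \eqref{eq:a}. The lottery therefore contributes at most $C\log(1/\varepsilon_{j+1})$ to $\Gamma$ in conditional expectation.

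\smallskip
\emph{Total cost.} Appendix \ref{ap:stages} gives a strict regulation with at most $n$ redispatches. Let $v_j$ be the essential supremum of the conditional expectation of the remaining part of $\Gamma$ at the start of phase $j$. The estimates above give
\[
v_n\leq C\varepsilon_n(1+T^2)=\frac C\Theta,\qquad v_j\leq C\varepsilon_j\big(1+\log(1/\varepsilon_{j+1})+v_{j+1}\big)\quad(j<n),
\]
with $C$ independent of $\Theta$. Since $\log(1/\varepsilon_{j+1})=\log\Theta+\Log_{n-j}(T^2)$, the bound $v_{j+1}\leq1$ implies $v_j\leq C(2+\log\Theta)/\Theta$. We fix $\Theta$ so large that this quantity is at most $1$. By induction, $\E^a[\Gamma]\leq1$. Finally, \eqref{eq:dup} gives
\[
\rho\sum_id_i\leq k\log(k/\varepsilon_0)+N\log(4N)\leq k\Log_{n+1}(T^2)+C .
\]
The rents are at most the exposures, and \eqref{eq:J} concludes the proof.
\end{proof}

\end{document}
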